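\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Lo}{\text{\L{}}}\newcommand{\bd}{\mathbf d}
\newcommand{\QQ}{\mathcal Q}\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}\newcommand{\FF}{\mathcal F}
\newcommand{\CX}{\mathcal X}\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bx}{\mathbf x}\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
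\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\title{A short proof of the convergence rates of correlative sparse\\
moment--SOS hierarchies via one Chebyshev constraint per clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rates obtained by Tran and
Toh~\cite{TT} for moment--SOS hierarchies with correlative sparsity, and removes
their logarithmic factors. At order $r$, the Hausdorff distance between sparse
pseudo-moments and exact moments of a fixed degree is $O(r^{-2})$ on the
hypercube and $O(r^{-\Lo})$ on a compact set with \L{}ojasiewicz exponent $\Lo$.
The objective gaps have the same rates. One argument covers the quadratic module
and the preordering, with scalar or matrix constraints. Its main step merges the
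constraints of a clique into a single inequality built from a Chebyshev
polynomial. This places a slightly rescaled Jackson kernel in the quadratic
module, so that the local measures glue exactly.
\end{abstract}

\section{Introduction}
Let $\bx=(x_1,\ldots,x_n)$, and let $I_1,\ldots,I_m$ be sets of variable indices,
called cliques. We are concerned with the problem
\begin{equation}\tag{POP}\label{eq:POP}
 f_{\min}=\min_{\bx\in\CX}f(\bx),\qquad
 \CX=\{\bx\in[0,1]^n:G_a(\bx_{I_a})\succeq0,\ a=1,\ldots,m\}\ne\varnothing,
\end{equation}
where $f=\sum_af_a(\bx_{I_a})$ is a polynomial and each $G_a$ is a symmetric
polynomial matrix. The matrix $G_a$ holds all constraints of its clique as
diagonal blocks. A scalar inequality is a block of size one, and an equality
$h=0$ is the pair of blocks $h,-h$. For a clique without constraints we take
$G_a=0$.

The correlative sparse moment--SOS hierarchy bounds $f_{\min}$ from below using
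certificates of degree $2r$ in which each term involves only one clique. Its error
for all objectives of degree at most $k$ is governed by the Hausdorff distance
$\bd_{k,r}$ between the feasible pseudo-moments and the moments of probability
measures on $\CX$, both truncated at degree $k$. The main theorem of Tran and
Toh~\cite[Theorem~5.3]{TT} bounds this distance under the running-intersection
property. We reprove it in a stronger form, together with its hypercube and matrix
counterparts.

\subsection{Related work}
The sparse hierarchy is due to Waki et al.~\cite{waki}, and its convergence to
Lasserre~\cite{lasserre}. Korda et al.~\cite{korda} obtained rates whose exponents
depend on the clique sizes. Tran and Toh~\cite{TT} removed that dependence. They
apply a pseudo-moment functional to a polynomial kernel on each clique, glue the
resulting measures, and project onto $\CX$. We keep this plan.

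For the preordering, they use the Jackson kernel as analyzed by Laurent and
Slot~\cite{laurent}, and the gluing is exact. For the quadratic module, they use
the squared kernel of Gribling et al.~\cite{gribling}. That kernel is only
approximately normalized, so it requires gluing with errors in total variation,
and its estimates carry logarithmic factors. Scalar constraints are then handled
by slack variables, and matrix constraints by a separate variance estimate.

Our main lemma develops an idea of Baldi and Slot~\cite[Section~4.1]{baldislot}.
A quadratic module with one generator is closed under multiplication. They used
this fact, with the generator $n-\sum_ix_i^{2q}$, to embed the preordering of a
box enlarged by $O(1/q)$ in the quadratic module of $[-1,1]^n$, and deduced the
dense rate $O(1/r)$. We replace the power $x^q$ by the Chebyshev polynomial
$T_q(x)$, which reduces the enlargement to $O(1/q^2)$. We also replace the sum by
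a trace, which brings in the remaining constraints.

Faster rates are now available for dense hierarchies. Blomenhofer et
al.~\cite{optimal} announced, with Lean certificates, the rates $O(r^{-4})$ on the
hypercube and $O((\log r)^4/r^2)$ for Archimedean quadratic modules. Zhao and
Gan~\cite{zhaogan} give a written proof of the latter. We do not use these
results, and Example~\ref{ex:sharp} shows that the latter rate fails for the
sparse hierarchy.

\subsection{Contributions}
\paragraph{One proof for all the hierarchies.}
Theorems~\ref{thm:box} and~\ref{thm:main} give the six rates in
Table~\ref{tab:rates}, under the hypotheses of~\cite{TT} and with the same
exponent $\Lo$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Orders of the Hausdorff distance and the objective gap.}\label{tab:rates}
\begin{tabular}{@{}lllll@{}}
\toprule
Constraints & Sparse cone & \multicolumn{2}{l}{Tran and Toh~\cite{TT}} & Here\\
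\midrule
Hypercube & Quadratic module & $(\log r)^3r^{-2}$ & Corollary 4.4 & $r^{-2}$\\
 & Preordering & $r^{-2}$ & Corollary 4.2 & $r^{-2}$\\
Scalar & Quadratic module & $(\log r)^{3\Lo/2}r^{-\Lo}$ & Theorem 5.3 & $r^{-\Lo}$\\
 & Preordering & $r^{-\Lo}$ & Theorem 5.3 & $r^{-\Lo}$\\
Matrix & Quadratic module & $(\log r)^{3\Lo/2}r^{-\Lo}$ & Theorem 6.2 & $r^{-\Lo}$\\
 & Module with box products & $r^{-\Lo}$ & Corollary 6.3 & $r^{-\Lo}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{An exactly normalized kernel in the quadratic module.}
The new ingredient is Lemma~\ref{lem:product}: after the constraints are relaxed
by $O(q^{-2})$, their products lie in the quadratic module in degree $O(q)$. It
yields an exactly normalized kernel with quadratic-module certificates, as asked
for in the conclusion of~\cite{TT}. The proof therefore needs no squared kernel,
total-variation estimates, slack variables, or separate matrix case. Gluing
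becomes a product formula, and projection an application of Jensen's inequality.
Apart from textbook facts, everything used is proved below.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:lemmas} proves
the product and gluing lemmas. Sections~\ref{sec:box} and~\ref{sec:compact} derive
the rates on the hypercube and on compact sets. Appendix~\ref{app} contains two
standard facts.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\norm p_1$ for the sum of the absolute values of the monomial
coefficients of $p$, and SOS for a sum of squares of polynomials. A real symmetric
matrix splits as $A=A_+-A_-$ with $A_\pm\succeq0$ and $A_+A_-=0$. Its Frobenius
norm is $\fro A$.

The Chebyshev polynomials of the first and second kinds satisfy
\begin{equation}\label{eq:pell}
 1-T_q(z)^2=(1-z^2)\,U_{q-1}(z)^2\le q^2(1-z^2)\qquad\text{for all }z\in\R.
\end{equation}
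To see the inequality, note that
$|U_{q-1}(\cos\theta)|=|\sin q\theta/\sin\theta|\le q$. Outside $[-1,1]$ we have
$|U_{q-1}|\ge q$, because $|U_{q-1}(\pm1)|=q$ and all zeros lie in $(-1,1)$.

Put $\tau_l(x)=T_l(2x-1)$. These polynomials are orthogonal for the probability
measure $d\varpi=dx/(\pi\sqrt{x(1-x)})$ on $[0,1]$, and
$\int\tau_l^2\,d\varpi=1/2$ for $l\ge1$. The product measure on $[0,1]^I$ is
$\varpi_I$.

A univariate polynomial that is nonnegative on $\R$ is SOS. By the
Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{szego}, a polynomial of degree at
most $2q$ that is nonnegative on an interval $[\alpha,\beta]$ equals
$\sigma_0+(x-\alpha)(\beta-x)\sigma_1$, where $\sigma_0,\sigma_1$ are SOS of
degree at most $2q$.

\subsection{Correlative sparse hierarchies}
The cliques cover $\{1,\ldots,n\}$ and have the \emph{running-intersection
property}: for each $a>1$, the set
\begin{displaymath}
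 S_a=I_a\cap(I_1\cup\cdots\cup I_{a-1})
\end{displaymath}
lies in some $I_b$ with $b<a$. Set $S_1=\varnothing$ and $w=\max_a|I_a|$, and let
$d\ge1$ be an integer bounding the degrees of all $G_a$.

Let $\QQ_{a,D}$ be the convex cone generated by
\begin{displaymath}
 p^2\ \ (2\deg p\le D),\qquad
 x_i(1-x_i)p^2\ \ (i\in I_a,\ 2\deg p+2\le D),\qquad
 \bv^TG_a\bv\ \ (2\deg\bv+d\le D),
\end{displaymath}
where $p$ and the entries of $\bv$ belong to $\R[\bx_{I_a}]$. Multiplication by an
SOS $\sigma\in\R[\bx_{I_a}]$ maps $\QQ_{a,D}$ into $\QQ_{a,D+\deg\sigma}$. Let
$E_D$ be the span of the monomials of degree at most $D$ that are supported in a
clique.

\begin{definition}
A convex cone $\CC_{2r}\subseteq E_{2r}$ is \emph{admissible} if it contains every
$\QQ_{a,2r}$ and its elements are nonnegative on $\CX$. Its set of
\emph{pseudo-moment functionals} is
\begin{displaymath}
 \FF_r=\{\ell:E_{2r}\to\R\text{ linear}:\ \ell(1)=1,\ \ell\ge0\text{ on }\CC_{2r}\}.
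\end{displaymath}
The moment and SOS values of $f\in E_{2r}$ are $p_r=\inf_{\ell\in\FF_r}\ell(f)$
and $s_r=\sup\{\lambda:f-\lambda\in\CC_{2r}\}$.
\end{definition}

The four sparse cones of~\cite{TT} are the scalar quadratic module, the scalar
preordering, the matrix quadratic module, and its strengthening by box products,
each with the truncated equality ideal added. All four are admissible. Indeed,
they include the box generators in every clique, and $\bv^TG_a\bv$ splits along
the blocks of $G_a$ into terms that they allow. These cones grow with $r$, so
their values are nondecreasing. Separator consistency is built into the
requirement that $\ell$ be one functional on $E_{2r}$.

From now on, $\CC_{2r}$ is any admissible cone.

\subsection{Hausdorff distances and the error bound}
Fix $k\ge1$, and let $\bv_k(\bx)$ be the vector of monomials in $E_k$. Let $\MM_k$
be the convex set of vectors $\int\bv_k\,d\mu$, where $\mu$ is a probability
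measure on $\CX$. Each such measure defines an element of $\FF_r$. For $2r\ge k$,
the Hausdorff distance between $\MM_k$ and $\{\ell(\bv_k):\ell\in\FF_r\}$ is
therefore
\begin{equation}\label{eq:distance}
 \bd_{k,r}=\sup_{\ell\in\FF_r}\delta(\ell(\bv_k)),\qquad
 \delta(\bz)=\inf_{\bz'\in\MM_k}\norm{\bz-\bz'}_\infty.
\end{equation}

Constraint violation is measured by
\begin{displaymath}
 \rho(\bx)=\Bigl(\sum_a\fro{G_a(\bx_{I_a})_-}^2\Bigr)^{1/2}.
\end{displaymath}
An inequality $g\ge0$ contributes $\max\{0,-g\}^2$ to the sum and an equality
$h=0$ contributes $h^2$. Thus $\rho$ is the residual of~\cite{TT} in both the
scalar and matrix settings. We fix any $c_{\Lo}>0$ and $0<\Lo\le1$ with
\begin{equation}\label{eq:loj}
 \dist(\bx,\CX)\le c_{\Lo}\,\rho(\bx)^{\Lo}\qquad(\bx\in[0,1]^n).
\end{equation}
Such a pair exists by the \L{}ojasiewicz inequality~\cite[Corollary~2.6.7]{bcr},
since $\rho$ and the Euclidean distance $\dist(\cdot,\CX)$ are continuous
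semialgebraic functions with the same zeros on the cube.

Constants in $O(\cdot)$ depend only on $k$, the cliques, the constraints, and
$c_{\Lo}$. In particular, they do not depend on $r$, $\ell$, or $f$.

\section{Product and gluing lemmas}\label{sec:lemmas}
\subsection{Products of shifted constraints}
Diagonalizing each coefficient matrix of $G_a$ gives a finite expansion
$G_a=\sum_j\pm\bx^{\alpha_j}\bz_j\bz_j^T$ with constant vectors $\bz_j$ and
$|\alpha_j|\le d$. After multiplying all $G_a$ by a small positive number, we may
assume that $\sum_j\bz_j\bz_j^T\preceq\Id$ in every clique. This changes
$c_{\Lo}$, but not $\CX$, $\Lo$, or the cones. Since
$1\pm\bx^{\alpha_j}\in\QQ_{a,2d}$ by Lemma~\ref{lem:monomial}, every vector $\bv$
over $\R[\bx_{I_a}]$ satisfies
\begin{equation}\label{eq:upper}
 \bv^T(\Id-G_a)\bv
 =\bv^T\Bigl(\Id-\sum_j\bz_j\bz_j^T\Bigr)\bv
  +\sum_j(1\mp\bx^{\alpha_j})(\bz_j^T\bv)^2\in\QQ_{a,\,2\deg\bv+2d}.
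\end{equation}

Let $N$ be the largest size of the matrices $B_a=\diag((x_i)_{i\in I_a},G_a)$. For
an integer $q\ge1$, put $\varepsilon=N/(4q^2)$. The \emph{shifted constraints} of
the clique $I_a$ are the polynomials
\begin{displaymath}
 x_i+\varepsilon,\qquad 1-x_i+\varepsilon,\qquad \bu^T(G_a+\varepsilon\Id)\bu,
\end{displaymath}
where $i\in I_a$ and $\bu$ is a constant unit vector.

\begin{lemma}[Product lemma]\label{lem:product}
A product of $j$ shifted constraints of $I_a$ belongs to $\QQ_{a,4dqj}$.
\end{lemma}
\begin{proof}
Write $B=B_a$, let $N'\le N$ be its size, and define
\begin{displaymath}
 P(x)=1-T_q(2x-1)^2=4x(1-x)\,U_{q-1}(2x-1)^2,\qquad g=\tr P(B).
\end{displaymath}
Then $g\in\R[\bx_{I_a}]$ has degree at most $2dq$.

\emph{Step 1: $g\in\QQ_{a,4dq}$.}
The identity
\begin{displaymath}
 G_a(\Id-G_a)=(\Id-G_a)\,G_a\,(\Id-G_a)+G_a\,(\Id-G_a)\,G_a
\end{displaymath}
and~\eqref{eq:upper} show that $\bv^TG_a(\Id-G_a)\bv\in\QQ_{a,\,2\deg\bv+4d}$.
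The same holds with $B$ in place of $G_a$, because the other diagonal blocks of
$B(\Id-B)$ are box generators. Now $g=4\sum_{\bv}\bv^TB(\Id-B)\bv$, where $\bv$
runs over the columns of $U_{q-1}(2B-\Id)$. These have degree at most $d(q-1)$,
and $2d(q-1)+4d\le4dq$.

\emph{Step 2: each shifted constraint equals $(g+\sigma)/(4q^2)$ for an SOS
$\sigma$ of degree at most $2dq$.}
By~\eqref{eq:pell} and $x(1-x)\le\min\{x,1-x\}$, the three polynomials
\begin{displaymath}
 1-P(x),\qquad 4q^2x-P(x),\qquad 4q^2(1-x)-P(x)
\end{displaymath}
are nonnegative on all of $\R$. If $R=\sum_iR_i^2$ is one of them and $\bu$ is a
constant vector, then $\bu^TR(B)\bu=\sum_i\norm{R_i(B)\bu}_2^2$ is SOS of degree
at most $2dq$. A shifted constraint has the form $\bu_1^TA\bu_1+\varepsilon$,
where $A\in\{B,\Id-B\}$ and $\bu_1$ is a unit vector. Extend $\bu_1$ to an
orthonormal basis $\bu_1,\ldots,\bu_{N'}$. Computing the trace in this basis gives
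\begin{displaymath}
 4q^2(\bu_1^TA\bu_1+\varepsilon)-g
 =\bu_1^T\bigl(4q^2A-P(B)\bigr)\bu_1
  +\sum_{i=2}^{N'}\bu_i^T\bigl(\Id-P(B)\bigr)\bu_i+(N-N'+1),
\end{displaymath}
and every term on the right is SOS.

\emph{Step 3: multiplication.}
Expand a product of $j$ factors of the form $g+\sigma$, and absorb even powers of
$g$ into the squares. Each term is either an SOS of degree at most $2dqj$, or $g$
times an SOS of degree at most $2dq(j-1)$. By Step~1, both kinds lie in
$\QQ_{a,4dqj}$.
\end{proof}

\subsection{Exact gluing}
We need the classical gluing of consistent marginals~\cite{vorobev,lasserre} only
for densities.

\begin{lemma}\label{lem:glue}
For every subset $I$ of a clique, let $\varphi_I\ge0$ be a continuous function on
$[0,1]^I$. Suppose that $\varphi_\varnothing=1$ and
$\int\varphi_I\,d\varpi_{I\setminus S}=\varphi_S$ for $S\subseteq I$. Then some
probability measure $\Gamma$ on $[0,1]^n$ has $I_a$-marginal
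$\varphi_{I_a}\,d\varpi_{I_a}$ for every $a$.
\end{lemma}
\begin{proof}
Put $\pi_a=\varphi_{I_a}/\varphi_{S_a}$ where $\varphi_{S_a}>0$, and $\pi_a=1$
elsewhere. Then $\int\pi_a\,d\varpi_{I_a\setminus S_a}=1$. Also
$\varphi_{S_a}\pi_a=\varphi_{I_a}$, because $\varphi_{I_a}$ vanishes wherever
$\varphi_{S_a}$ does. Let $\Gamma$ have density $\pi_1\cdots\pi_m$ with respect to
$\varpi_{\{1,\ldots,n\}}$.

The variables in $I_a\setminus S_a$ do not occur in $\pi_1,\ldots,\pi_{a-1}$.
Integrating them out for $a=m,m-1,\ldots$ shows that $\Gamma$ has mass one, and
that its marginal on $I_1\cup\cdots\cup I_a$ has density $\pi_1\cdots\pi_a$. Hence
its density on $I_a$ is $\pi_a$ times its density on $S_a$. The latter is
$\varphi_{S_a}$ by induction on $a$, since $S_a$ is empty or lies in an earlier
clique.
\end{proof}

\section{Convergence rates on the hypercube}\label{sec:box}
For the rest of the proof, assume $r\ge\max\{k,7dw\}$ and take
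\begin{equation}\label{eq:q}
 q=\lfloor r/(7dw)\rfloor,\qquad\text{so that}\qquad
 q^{-2}=O(r^{-2}),\quad\varepsilon=O(r^{-2}).
\end{equation}

\paragraph{The Jackson kernel.}
We recall the classical construction. For $j\in\mathbb Z$, put
$c_j=\max\{q-|j|,0\}$, and let $Z=\sum_jc_j^2=q(2q^2+1)/3$. Define
\begin{displaymath}
 \gamma_l=\frac1Z\sum_jc_jc_{j+l},\qquad
 J(t,x)=1+2\sum_{l\ge1}\gamma_l\,\tau_l(t)\tau_l(x).
\end{displaymath}
The kernel $J$ has degree at most $2q$ in each variable. It is nonnegative on
$[0,1]^2$: for $2x-1=\cos\theta$ and $2t-1=\cos\theta'$, it is the mean of the
values of
$\sum_{l\in\mathbb Z}\gamma_le^{\mathrm il\omega}
=Z^{-1}|\sum_jc_je^{\mathrm ij\omega}|^2$
at $\omega=\theta\pm\theta'$. Moreover, for $l\ge0$,
\begin{equation}\label{eq:jackson}
 \int J(t,x)\tau_l(t)\,d\varpi(t)=\gamma_l\tau_l(x),\qquad
 0\le1-\gamma_l=\frac1{2Z}\sum_j(c_{j+l}-c_j)^2
 \le\frac{ql^2}{Z}\le\frac{3l^2}{2q^2}.
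\end{equation}
The first identity is orthogonality. The upper bound follows from
$\sum_j(c_{j+1}-c_j)^2=2q$ and the triangle inequality for the Euclidean norm.

\paragraph{The rescaled kernel.}
For a subset $I$ of a clique and $\bt\in[0,1]^I$, set
\begin{displaymath}
 K_I(\bt,\bx)=\prod_{i\in I}J(t_i,\tilde x_i),\qquad
 \tilde x_i=\frac{x_i+\varepsilon}{1+2\varepsilon}.
\end{displaymath}

\begin{lemma}\label{lem:kernel}
The kernels have the following properties.
\begin{enumerate}
\item[\rm(i)] $\int K_I\,d\varpi_{I\setminus S}(\bt)=K_S$ for $S\subseteq I$, and
$K_\varnothing=1$.
\item[\rm(ii)] If $\psi\in\R[\bx_{I_a}]$ is a shifted constraint of $I_a$ or an
SOS of degree at most $2d$, then $K_{I_a}(\bt,\cdot)\,\psi\in\QQ_{a,2r}$ for every
$\bt\in[0,1]^{I_a}$.
\item[\rm(iii)] If $\ell\in\FF_r$ and $H\in\R[\bt_I,\bx_I]$ has degree at most
$D=\max\{k,2d\}$, then, with $\ell$ acting on $\bx$,
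\begin{displaymath}
 \int\ell\bigl(K_I(\bt,\bx)H(\bt,\bx)\bigr)\,d\varpi_I(\bt)
 =\ell\bigl(H(\bx,\bx)\bigr)+O(\norm H_1\,r^{-2}).
\end{displaymath}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the case $l=0$ of~\eqref{eq:jackson}.

For (ii), the factor $J(t_i,\tilde x_i)$ is nonnegative for
$x_i\in[-\varepsilon,1+\varepsilon]$. By the Markov--Luk\'acs theorem, it equals
$\sigma_0+(x_i+\varepsilon)(1-x_i+\varepsilon)\sigma_1$ with SOS polynomials of
degree at most $2q$. Thus $K_{I_a}(\bt,\cdot)$ is a sum of terms, each an SOS of
degree at most $2qw$ times at most $2w$ shifted constraints. By
Lemma~\ref{lem:product}, its product with either kind of $\psi$ has a certificate
of degree at most $2qw+4dq(2w+1)\le14dwq\le2r$.

For (iii), by linearity it suffices to treat the finitely many basis polynomials
$H=\bx^\beta\prod_i\tau_{\alpha_i}(t_i)$ with $|\alpha|+|\beta|\le D$.
By~\eqref{eq:jackson}, the error is the value of $\ell$ at
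\begin{displaymath}
 \bx^\beta\Bigl(\prod_{i\in I}\gamma_{\alpha_i}\tau_{\alpha_i}(\tilde x_i)
               -\prod_{i\in I}\tau_{\alpha_i}(x_i)\Bigr).
\end{displaymath}
This polynomial has degree at most $D$. Its coefficients are $O(r^{-2})$, because
$1-\gamma_{\alpha_i}$ and $\varepsilon$ are. Finally, $|\ell|\le1$ on monomials by
Lemma~\ref{lem:monomial}.
\end{proof}

With this kernel, the preordering argument of~\cite[Section~4.1]{TT} applies to
every admissible cone.

\begin{theorem}[Rate on the hypercube]\label{thm:box}
For every $\ell\in\FF_r$, there is a probability measure $\Gamma$ on $[0,1]^n$
whose $I_a$-marginal is $\ell(K_{I_a}(\bt,\cdot))\,d\varpi_{I_a}(\bt)$ for each
$a$. It satisfies
\begin{equation}\label{eq:ambient}
 \Bigl\lVert\ell(\bv_k)-\int\bv_k\,d\Gamma\Bigr\rVert_\infty=O(r^{-2}).
\end{equation}
In particular, if $\CX=[0,1]^n$, then $\bd_{k,r}=O(r^{-2})$, and every $f\in E_k$
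satisfies $0\le f_{\min}-p_r=f_{\min}-s_r=O(\norm f_1\,r^{-2})$.
\end{theorem}
\begin{proof}
Put $\varphi_I(\bt)=\ell(K_I(\bt,\cdot))$. These polynomials are consistent under
integration by Lemma~\ref{lem:kernel}(i). They are nonnegative on cliques by (ii)
with $\psi=1$, and hence on subsets of cliques. Lemma~\ref{lem:glue} gives
$\Gamma$, and (iii) with $H=\bt^\alpha$ gives~\eqref{eq:ambient}. If
$\CX=[0,1]^n$, then $\int\bv_k\,d\Gamma\in\MM_k$, which bounds $\bd_{k,r}$.
Proposition~\ref{prop:duality} gives the statement about $f$.
\end{proof}

\section{Convergence rates on compact sets}\label{sec:compact}
We return to general scalar or matrix constraints. The measure of
Theorem~\ref{thm:box} is already nearly feasible. As in~\cite[Lemma~6.1]{TT}, we
see this by comparing the residual with a second moment of the kernel.

\begin{lemma}\label{lem:residual}
The measure $\Gamma$ of Theorem~\ref{thm:box} satisfies
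$\int\rho^2\,d\Gamma=O(r^{-2})$.
\end{lemma}
\begin{proof}
Fix $a$, and write $G=G_a$, $\widetilde G=G+\varepsilon\Id$, and
$H(\bt,\bx)=\fro{\widetilde G(\bx)-G(\bt)}^2$. Since $G(\bt)_+G(\bt)_-=0$,
expanding the square gives
\begin{displaymath}
 H(\bt,\bx)-\fro{G(\bt)_-}^2
 =\fro{\widetilde G(\bx)-G(\bt)_+}^2+2\tr\bigl(G(\bt)_-\,\widetilde G(\bx)\bigr).
\end{displaymath}
For fixed $\bt$, the first term on the right is an SOS in $\bx$ of degree at most
$2d$. The second is a nonnegative combination of shifted constraints, by the
spectral decomposition of $G(\bt)_-\succeq0$. Multiply by $K_{I_a}(\bt,\bx)$ and
apply $\ell$. The result is nonnegative by Lemma~\ref{lem:kernel}(ii), so
integration in $\bt$ yields
\begin{displaymath}
 \int\fro{G(\bt_{I_a})_-}^2\,d\Gamma(\bt)
 \le\int\ell\bigl(K_{I_a}(\bt,\bx)H(\bt,\bx)\bigr)\,d\varpi_{I_a}(\bt).
\end{displaymath}
The polynomial $H$ has degree at most $2d$, its coefficients are bounded
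independently of $r$, and $H(\bx,\bx)=\fro{\varepsilon\Id}^2$ is a constant at
most $N\varepsilon^2$. By Lemma~\ref{lem:kernel}(iii), the right side is
$O(r^{-2})$. Summing over $a$ proves the lemma.
\end{proof}

\begin{theorem}[Rate on compact sets]\label{thm:main}
Consider~\eqref{eq:POP} with the running-intersection property and the error
bound~\eqref{eq:loj}, and fix $k\ge1$. There is a constant $C$ such that, for every
$r\ge\max\{k,7dw\}$, every admissible cone $\CC_{2r}$, and every $f\in E_k$,
\begin{displaymath}
 \bd_{k,r}\le C\,r^{-\Lo},\qquad
 0\le f_{\min}-p_r=f_{\min}-s_r\le C\,\norm f_1\,r^{-\Lo}.
\end{displaymath}
\end{theorem}
\begin{proof}
Let $\ell\in\FF_r$, and take $\Gamma$ from Theorem~\ref{thm:box}. The entries of
$\bv_k$ are $k$-Lipschitz on the cube, and $\bv_k(\CX)\subseteq\MM_k$. The function
$\delta$ in~\eqref{eq:distance} therefore satisfies
\begin{displaymath}
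 \delta(\bv_k(\bt))\le k\dist(\bt,\CX)\le kc_{\Lo}\,\rho(\bt)^{\Lo}
 \qquad(\bt\in[0,1]^n).
\end{displaymath}
As the distance to a convex set, $\delta$ is convex. Two applications of Jensen's
inequality and Lemma~\ref{lem:residual} give
\begin{displaymath}
 \delta\Bigl(\int\bv_k\,d\Gamma\Bigr)
 \le kc_{\Lo}\int\rho^{\Lo}\,d\Gamma
 \le kc_{\Lo}\Bigl(\int\rho^2\,d\Gamma\Bigr)^{\Lo/2}=O(r^{-\Lo}).
\end{displaymath}
Together with~\eqref{eq:ambient}, this shows that
$\delta(\ell(\bv_k))=O(r^{-\Lo})$ uniformly in $\ell$.
Proposition~\ref{prop:duality} gives the statement about $f$.
\end{proof}

This establishes all entries of Table~\ref{tab:rates}. The following example is
not needed for them. It shows that the exponent cannot be improved when $\Lo=1$.
It quantifies the obstruction to tightness caused by a nonpolynomial function on a
separator; compare Nie et al.~\cite{nie}.

\begin{example}\label{ex:sharp}
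Take $I_1=\{1,2\}$ and $I_2=\{1,3\}$, and write $z=2x_1-1$ and $z_+=\max\{z,0\}$.
Impose $x_2-z\ge0$ in $I_1$, and let $f=x_2-zx_3$. Then $f_{\min}=0$,
and~\eqref{eq:loj} holds with $\Lo=c_{\Lo}=1$. By Bernstein's theorem on
$|z|$~\cite{bernstein}, the uniform distance on $[-1,1]$ from $z_+$ to the
polynomials of degree at most $2r$ is at least $c/r$, for an absolute $c>0$. The
Hahn--Banach theorem and the Jordan decomposition then give probability measures
$\mu,\mu'$ on $[-1,1]$ with equal moments through degree $2r$ and
$\int z_+\,d(\mu'-\mu)\ge2c/r$.

Lift $\mu$ to $I_1$ by $x_2=z_+$, and lift $\mu'$ to $I_2$ by
$x_3=\mathbf 1_{\{z>0\}}$. Both lifts satisfy their local constraints, and their
shared moments agree. They define a feasible $\ell$ for each hierarchy
of~\cite{TT}, and $\ell(f)\le-2c/r$.
\end{example}

\section{Conclusion}
A shift of order $r^{-2}$ lets the quadratic module certify products of
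constraints in degree $O(r)$. The Jackson kernel already has an error of that
order, so the shift does not affect the rate. One kernel and one exact gluing
therefore serve all the sparse hierarchies of~\cite{TT}. We have not optimized the
constants, and the exponent $\Lo$ remains that of the whole constraint system.

\appendix
\section{Monomial bounds and duality}\label{app}
Both facts below are standard and also appear in~\cite[Appendix~A]{TT}. We include
proofs for completeness.

\begin{lemma}\label{lem:monomial}
If $\bx^\alpha\in\R[\bx_{I_a}]$ and $|\alpha|\le2j$, then
$1\pm\bx^\alpha\in\QQ_{a,2j}$. Consequently, a linear functional $\ell$ that is
nonnegative on $\CC_{2r}$ satisfies $|\ell(\bx^\alpha)|\le\ell(1)$ for every
monomial in $E_{2r}$.
\end{lemma}
\begin{proof}
We have
$1-x_i^2\bx^{2\beta}=(1-\bx^{2\beta})+\bx^{2\beta}\bigl((1-x_i)^2+2x_i(1-x_i)\bigr)$,
so $1-\bx^{2\beta}\in\QQ_{a,2|\beta|}$ by induction on $|\beta|$. Write
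$\alpha=\beta+\beta'$ with $|\beta|,|\beta'|\le j$. Then
$2(1\pm\bx^\alpha)=(\bx^\beta\pm\bx^{\beta'})^2+(1-\bx^{2\beta})+(1-\bx^{2\beta'})$.
\end{proof}

\begin{proposition}\label{prop:duality}
For $f\in E_k$ and $2r\ge k$, we have $s_r=p_r$ and
$0\le f_{\min}-p_r\le\norm f_1\,\bd_{k,r}$.
\end{proposition}
\begin{proof}
Evaluations at points of $\CX$ belong to $\FF_r$, so the definitions give
$s_r\le p_r\le f_{\min}$. If $\lambda>s_r$, then $f-\lambda\notin\CC_{2r}$.
Separation in the finite-dimensional space $E_{2r}$ gives a nonzero $\ell$ that is
nonnegative on $\CC_{2r}$ and has $\ell(f-\lambda)\le0$. By
Lemma~\ref{lem:monomial}, $\ell(1)>0$. Normalizing $\ell$ gives $p_r\le\lambda$,
and hence $p_r=s_r$.

For $\ell\in\FF_r$ and a probability measure $\mu$ on $\CX$,
\begin{displaymath}
 f_{\min}-\ell(f)\le\int f\,d\mu-\ell(f)
 \le\norm f_1\Bigl\lVert\ell(\bv_k)-\int\bv_k\,d\mu\Bigr\rVert_\infty.
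\end{displaymath}
Take the infimum over $\mu$ and then the supremum over $\ell$.
\end{proof}

\end{document}
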